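# Sharp convergence rates for weak regular multi-splittings of monotone matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Leary and White proved that a multi-splitting of a monotone matrix converges if its $K$ splittings are weak regular. We bound its rate in terms of the separate splittings. If these are regular, or more generally weak regular of both types, the reciprocal of the asymptotic rate of convergence is at most the sum of the $K$ individual reciprocals, whatever the weights. For the larger class we find the exact worst case for every finite set of weight vectors, and we prove an entrywise bound after finitely many steps. The asymptotic bounds extend to all weak regular splittings when spectral radii are replaced by infima of certain weighted norms; with spectral radii they fail. Further bounds are given for M-splittings and for symmetric splittings of positive definite monotone matrices.

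**Key words.** multi-splittings, weak regular splittings, monotone matrices, rate of convergence, parallel computation

**AMS subject classifications.** 65F10, 15B48

**1. Introduction.** Suppose that a large system

$$Ax=b$$

is to be solved by $K$ processors, each with its own splitting $A=B_k-C_k$. Every processor applies one step of its iteration to the current vector, and the results are averaged componentwise. This is the multi-splitting method of O'Leary and White [14]. Their Theorem 1 gives convergence in three cases:

(a) $A^{-1}\ge0$ and the splittings are weak regular;

(b) $A$ is symmetric positive definite, the splittings are P-regular, and the weights are scalars;

(c) each $H_k=B_k^{-1}C_k$ has $\|H_k\|_\infty<1$.

In cases (b) and (c), the combined iteration matrix $\mathbf H$ contracts at least as well as the worst $H_k$, in the energy norm or the maximum norm; see also [12]. In case (a) the theorem gives no rate, and the method can be slower than every one of its splittings. We determine how much slower it can be.

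The closest earlier results are those of Neumann and Plemmons [13] and Elsner [5]. They bound $\rho(\mathbf H)$ by the spectral radius of a further regular splitting that dominates the given ones entrywise. Comparisons under other order hypotheses appear in [7], [8], [9], [11], [16], and the influence of the weights for band matrices is studied in [1]. Bru, Elsner and Neumann [4] extended the convergence theorem to chaotic iterations. For two regular splittings applied one after the other, Benzi and Szyld [2] showed that the product converges at least as fast as either factor. We know of no earlier bound for case (a) in terms of the separate rates alone.

Let $t(\rho)=1/\ln(1/\rho)$, with $t(0)=0$. This is asymptotically the number of steps needed to reduce the error by the factor $e$. For a monotone matrix and splittings that are weak regular of both types, we prove that

$$t(\rho(\mathbf H))\le\sum_{k=1}^K t(\rho(H_k)) \tag{1.1}$$

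for all weights. In particular, $\rho(\mathbf H)\le\max_k\rho(H_k)^{1/K}$. No ordering of the splittings is assumed, and equality occurs for the five-point Laplacian. Inequality (1.1) follows from a bound that depends on the weights and holds under hypothesis (a) alone, with a suitable substitute for $\rho(H_k)$. We show that this bound is best possible for every $K$, all prescribed bounds on the individual rates, and every finite set of weight vectors.

Section 2 contains the theorems. Section 3 gives extremal examples and an application to block methods, and § 4 tabulates some of the bounds.

**2. Rates of multi-splittings: definitions and theory.** Matrices are real, and inequalities and absolute values are entrywise. We write $\mathbf 1$ for a vector of ones, $e_k$ for a unit vector, and $\Delta$ for the set of probability vectors in $\mathbb R^K$. Sums and products over $k$ run from $1$ to $K$.

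DEFINITION. A *multi-splitting* of $A$ consists of splittings $A=B_k-C_k$ with $B_k$ invertible, together with diagonal matrices $D_k\ge0$ whose sum is $I$. The *weight vector* of row $i$ is $(d_{i1},\dots,d_{iK})\in\Delta$, where $d_{ik}=(D_k)_{ii}$.

ALGORITHM 1. Starting from any $x_0$, compute

$$x_{m+1}=\sum_kD_kB_k^{-1}(C_kx_m+b),\qquad m=0,1,\dots.$$

The iteration matrix is $\mathbf H=\sum_kD_kH_k$. If the weights change from step to step, we write $\mathbf H^{(m)}$ for the matrix of step $m$ and put $E_m=\mathbf H^{(m)}\cdots\mathbf H^{(1)}$, $E_0=I$. Then $x_m-x=E_m(x_0-x)$.

The matrix $A$ is *monotone* if $A^{-1}\ge0$. A splitting $(B,C)$ is *weak regular* if $B^{-1}\ge0$ and $B^{-1}C\ge0$. We call it *two-sided* if also $CB^{-1}\ge0$. Such splittings are weak regular of both types, and are called nonnegative in [17]. Regular splittings ($B^{-1}\ge0$, $C\ge0$) are two-sided, and so are weak regular splittings with $A$ and $B$ symmetric. An *M-splitting* [15] has $C\ge0$ and $B$ a nonsingular M-matrix, and is regular. For every splitting of a nonsingular $A$, with $H=B^{-1}C$,

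$$HA^{-1}=A^{-1}-B^{-1}=A^{-1}CB^{-1}. \tag{2.1}$$

Weak regularity alone gives no bound below $1$ in terms of the numbers $\rho(H_k)$.

*Example.* For $0<a<1$, let

$$A=\begin{bmatrix}1&-a\\-a&1\end{bmatrix},\qquad B_1=\begin{bmatrix}1&0\\-a&1-a^2\end{bmatrix},\qquad B_2=\begin{bmatrix}1-a^2&-a\\0&1\end{bmatrix}.$$

All three inverses are nonnegative, and $H_1=ae_1e_2^T$, $H_2=ae_2e_1^T$. Both splittings are therefore weak regular with spectral radius $0$. With $D_k=e_ke_k^T$, however, $\rho(\mathbf H)=a$.

The following quantity takes the place of the spectral radius.

DEFINITION. The *monotone radius* of a weak regular splitting of a monotone matrix $A$ is

$$\hat\rho(B,C)=\inf\{\lambda:\ Hu\le\lambda u\ \text{ for some } u \text{ with } Au>0\}.$$

It depends only on the one splitting. In the example it equals $a^2$ for both splittings.

We use three standard facts about a square matrix $M\ge0$; see [3] for the first two.

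(1) If $u>0$ and $Mu\le\lambda u$, then $\rho(M)\le\|M\|_u\le\lambda$, where $\|y\|_u=\max_i|y_i|/u_i$.

(2) If $\lambda>\rho(M)$, then $f=(\lambda I-M)^{-1}\mathbf 1$ is positive and $Mf\le\lambda f$.

(3) If $u_1,\dots,u_K>0$ and $\theta\in\Delta$, then $M\prod_ku_k^{\theta_k}\le\prod_k(Mu_k)^{\theta_k}$. Products and powers are componentwise, and factors with $\theta_k=0$ are omitted.

Fact (3) is Hölder's inequality. Its use for Perron roots is familiar from Kingman's convexity theorem [10] and from [6].

LEMMA 1. *Let $(B,C)$ be a weak regular splitting of a monotone matrix $A$. If $Au>0$, then $u>0$ and $Hu<u$. Moreover $\rho(H)\le\hat\rho(B,C)<1$, and $\hat\rho(B,C)=\rho(H)$ if the splitting is two-sided.*

*Proof.* The nonnegative matrices $A^{-1}$ and $B^{-1}$ have no zero row. Hence $u=A^{-1}(Au)>0$ and $u-Hu=B^{-1}(Au)>0$. Together with (1), this gives $\rho(H)\le\hat\rho<1$.

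Suppose that $CB^{-1}\ge0$, and let $\lambda>\rho(H)=\rho(CB^{-1})$. By (2) there is $f>0$ with $CB^{-1}f\le\lambda f$. By (2.1), $u=A^{-1}f$ satisfies $Hu\le\lambda u$. □

For $q\in(0,1)^K$ and a finite nonempty set $W\subset\Delta$, define

$$\Phi(q,W)=\min_{\theta\in\Delta}\ \max_{d\in W}\ \sum_kd_kq_k^{\theta_k}.$$

THEOREM 1. *Let $A$ be monotone and let the splittings $(B_k,C_k)$ be weak regular. Let $q_k\in(0,1)$ satisfy $q_k\ge\hat\rho(B_k,C_k)$; for a two-sided splitting this means $q_k\ge\rho(H_k)$. Put $t_k=t(q_k)$ and $T=\sum_kt_k$.*

(a) *If all weight vectors lie in $W$, then $\rho(\mathbf H)\le\Phi(q,W)$.*

(b) *For arbitrary weights, $\rho(\mathbf H)\le\exp(-1/T)\le\max_kq_k^{1/K}$.*

(c) *If the weights change from step to step, these bounds hold for $\limsup_m\|E_m\|^{1/m}$, provided in (a) that $W$ contains the weight vectors of every step.*

*Proof.* Fix $\theta\in\Delta$ and $\lambda_k\in(q_k,1)$. Choose $u_k$ with $Au_k>0$ and $H_ku_k\le\lambda_ku_k$. Lemma 1, applied to the $j$th splitting, shows that $u_k>0$ and $H_ju_k\le u_k$ for every $j$. Put $u=\prod_ku_k^{\theta_k}$. By (3),

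$$H_ju\le\prod_k(H_ju_k)^{\theta_k}\le\lambda_j^{\theta_j}u,\qquad j=1,\dots,K.$$

Consequently

$$\|\mathbf H\|_u\le\max_i\sum_kd_{ik}\lambda_k^{\theta_k}. \tag{2.2}$$

(a) Bound $\rho(\mathbf H)$ by (2.2), let $\lambda_k\downarrow q_k$, and minimize over $\theta$.

(b) Take $\theta_k=t_k/T$. Then $q_k^{\theta_k}=\exp(-1/T)$ for every $k$, so the right side of (2.2) tends to $\exp(-1/T)$. The second inequality follows from $T\le K\max_kt_k$.

(c) The vector $u$ does not depend on the weights. Apply (2.2) to each factor of $E_m$, take $m$th roots, let $m\to\infty$, and then let $\lambda_k\downarrow q_k$. □

Since each $\hat\rho(B_k,C_k)$ is less than $1$, Theorem 1 contains [14, Thm. 1(a)]. For two-sided splittings, letting $q_k\downarrow\rho(H_k)$ in (b) proves (1.1). The next theorem shows that (a) cannot be improved for any $q$ or $W$.

THEOREM 2. *Let $q\in(0,1)^K$, and let $W\subset\Delta$ be finite and nonempty. Consider all multi-splittings of monotone matrices, of any order, whose splittings are two-sided with $\rho(H_k)\le q_k$ and whose weight vectors lie in $W$. Over this class,*

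$$\sup\rho(\mathbf H)=\Phi(q,W).$$

*The supremum is the same if $A$ and all $B_k$ are required to be symmetric.*

*Proof.* Write $\Phi=\Phi(q,W)$ and $t_k=t(q_k)$. By Theorem 1, it suffices to construct symmetric examples that approach $\Phi$.

*Step 1: a worst weight vector.* The function $\sum_kd_kq_k^{\theta_k}$ is convex in $\theta$ and linear in $d$. By the minimax theorem, there is $\alpha$ in the convex hull of $W$ with

$$\Phi=\min_{\theta\in\Delta}\sum_k\alpha_kq_k^{\theta_k}.$$

Let $\theta$ attain this minimum, and put

$$p_k=\alpha_kq_k^{\theta_k}/\Phi,\qquad c=\max_kp_k/t_k>0.$$

Then $p\in\Delta$. The partial derivative of the minimized function with respect to $\theta_k$ is $-\Phi p_k/t_k$. Optimality on $\Delta$ therefore forces $p_k/t_k=c$ whenever $\theta_k>0$. Hence

$$\sum_{k:\,p_k>0}p_k\ln\frac{\alpha_k}{p_k}=\ln\Phi+\sum_k\frac{p_k\theta_k}{t_k}=\ln\Phi+c. \tag{2.3}$$

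*Step 2: counters with a common reset.* For a positive integer $L$, put

$$N_k=\lfloor Lct_k\rfloor+1,\qquad s=\exp(-Lc)\min_kq_k,\qquad X=\{y\in\mathbb Z^K:0\le y_k<N_k\text{ for all }k\}.$$

Since $N_k/t_k\le Lc+1/t_k$, we have $s\le q_k^{N_k}$.

Define matrices $F_k$, indexed by $X$, with one nonzero entry in each row. Row $y$ has a $1$ in column $y+e_k$ if $y+e_k\in X$, and otherwise has $s$ in column $0$. The only cycle in the graph of $F_k$ is

$$0\to e_k\to\dots\to(N_k-1)e_k\to0.$$

Thus $\rho(F_k)=s^{1/N_k}\le q_k$.

Let $F=\sum_k\alpha_kF_k$. We claim that

$$\liminf_{L\to\infty}\rho(F)\ge\Phi. \tag{2.4}$$

Put $\nu_k=\lfloor Lp_k\rfloor$ and $\nu=\sum_k\nu_k$. Then $\nu_k\le N_k-1$. Equality holds for an index $j$ with $p_j=ct_j$, and $\alpha_j>0$ for this index. Every ordering of $\nu_k$ steps $e_k$, $k=1,\dots,K$, is a path in $X$ from $0$ to $(\nu_1,\dots,\nu_K)$. One further step of $F_j$ returns to $0$. Therefore, with $0^0=1$,

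$$\rho(F)^{\nu+1}\ge(F^{\nu+1})_{00}\ge s\,\alpha_j\,\nu!\prod_k\frac{\alpha_k^{\nu_k}}{\nu_k!}.$$

By Stirling's formula and (2.3), the logarithm of the right side, divided by $L$, tends to $-c+(\ln\Phi+c)=\ln\Phi$. Since $\nu/L\to1$, (2.4) follows.

*Step 3: a common symmetrizer.* For a nonnegative integer vector $y$, let $\varphi(y)=1$ if $y\in X$ and $\varphi(y)=s$ otherwise. Define $M_{yz}=\varphi(y+z)$ for $y,z\in X$. Then

$$(F_kM)_{yz}=\varphi(y+z+e_k).$$

This is immediate if $y+e_k\in X$, and in the other case both sides equal $s$. As $\varphi$ is nonincreasing, $F_kM$ is symmetric and $F_kM\le M$.

The matrix $M$ is invertible. To see this, write $M=s\mathbf 1\mathbf 1^T+(1-s)Z$. Here $Z$ is the zero-one matrix with $Z_{yz}=1$ exactly when $z\le\bar y-y$, where $\bar y=(N_1-1,\dots,N_K-1)$. After the row permutation $y\mapsto\bar y-y$, it is unit triangular in lexicographic order. Row $0$ of $M$ is $\mathbf 1^T$. So $Mv=0$ implies $\mathbf 1^Tv=0$, then $Zv=0$, and finally $v=0$.

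*Step 4: the multi-splitting.* Write $\alpha=\sum_{l=1}^r\pi_lw_l$ with $w_l\in W$, $\pi_l>0$ and $\sum_l\pi_l=1$. For $0<\varepsilon<1$, define the $r\times r$ matrices

$$U=\mathbf 1\pi^T,\qquad V=(1-\varepsilon)\mathbf 1\mathbf 1^T+\varepsilon\operatorname{diag}(\pi)^{-1}.$$

Then $V$ is nonnegative and positive definite, $\rho(U)=1$, and $UV=\mathbf 1\mathbf 1^T$. Put

$$A=(M\otimes V)^{-1},\qquad H_k=(1-\varepsilon)F_k\otimes U.$$

The matrix $A$ is symmetric and monotone, $H_k\ge0$, and $\rho(H_k)\le q_k$. Further,

$$H_kA^{-1}=(1-\varepsilon)F_kM\otimes\mathbf 1\mathbf 1^T\le M\otimes V=A^{-1},$$

and the left side is symmetric. Hence $(I-H_k)A^{-1}$ is symmetric, nonnegative and invertible. Let $B_k$ be its inverse and let $C_k=B_k-A$. This splitting has iteration matrix $H_k$. It is weak regular and symmetric, and so it is two-sided.

Give row $(y,l)$ the weight vector $w_l$. Then

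$$(I\otimes\pi^T)\,\mathbf H=(1-\varepsilon)F\,(I\otimes\pi^T).$$

Since $I\otimes\pi^T$ has full row rank, every eigenvalue of $(1-\varepsilon)F$ is an eigenvalue of $\mathbf H$. Let $L\to\infty$ and $\varepsilon\to0$, and use (2.4). □

If $W$ contains all the unit vectors, then $\Phi=\exp(-1/T)$, because every $\theta\in\Delta$ has some $\theta_k\le t_k/T$. If all $q_k$ are equal and $W=\{\mathbf 1/K\}$, the arithmetic-geometric mean inequality gives $\Phi=q_1^{1/K}$. Thus even equal scalar weights can multiply the number of steps by nearly $K$. This cannot happen for symmetric P-regular splittings of a positive definite matrix.

Inequality (1.1) has a counterpart after finitely many steps, in which no constant depends on $A$.

THEOREM 3. *Let $A$ be monotone and the splittings two-sided, and let the weights change arbitrarily from step to step. If $r_1,\dots,r_K$ are nonnegative integers and $m\ge0$ satisfies $m>\sum_k(r_k-1)$, then*

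$$0\le E_mA^{-1}\le\sum_kH_k^{r_k}A^{-1}.$$

*Consequently $|x_m-x|\le\sum_kH_k^{r_k}A^{-1}|b-Ax_0|$.*

*Proof.* Denote the sum by $Y(r)$. By (2.1), $H_jA^{-1}\le A^{-1}$ for every $j$, and hence $0\le E_mA^{-1}\le A^{-1}$. This settles the case in which some $r_k=0$, which includes the case $m=0$.

Now let all $r_k\ge1$, and use induction on $m$. By (2.1) and two-sidedness,

$$H_jH_k^{r_k}A^{-1}=H_jA^{-1}(C_kB_k^{-1})^{r_k}\le A^{-1}(C_kB_k^{-1})^{r_k}=H_k^{r_k}A^{-1}.$$

Applying this to the terms with $k\ne j$ gives $H_jY(r-e_j)\le Y(r)$. The induction hypothesis gives $E_{m-1}A^{-1}\le Y(r-e_j)$ for each $j$. With the weights $D_j$ of step $m$,

$$E_mA^{-1}=\sum_jD_jH_jE_{m-1}A^{-1}\le\sum_jD_jY(r)=Y(r).$$

The last assertion follows from $x-x_m=E_mA^{-1}(b-Ax_0)$. □

When $b-Ax_0\ge0$, the $k$th term of the error bound is exactly the error after $r_k$ steps of the $k$th splitting used alone.

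We turn to two narrower classes. For M-splittings, spreading the weights removes the dependence on $K$.

THEOREM 4. *Let $A$ be monotone, and let each $(B_k,C_k)$ be an M-splitting with $\rho(H_k)\le q_k$, where $0<q_k<1$. Put $S=\sum_k\|D_k\|_\infty\,t(q_k)$. Then*

$$\rho(\mathbf H)\le S\bigl(1-\exp(-1/S)\bigr)\le\frac{2S}{1+2S}.$$

*In particular, scalar weights and $q_k=q_1$ for all $k$ give $\rho(\mathbf H)\le(1-q_1)/\ln(1/q_1)$, whatever $K$ is.*

*Proof.* The second inequality is equivalent to $\tanh y\le y$ at $y=1/(2S)$. For the first, we may assume by continuity that $q_k>\rho(H_k)$.

Multiply $A$ and all the splittings by one positive constant, so that no diagonal entry of any $B_k$ exceeds $1$. Put $P=I-A$ and $P_k=I-B_k=P-C_k$. Then $P_k\ge0$, $\rho(P_k)<1$, and

$$H_k=\sum_{m\ge0}P_k^mC_k. \tag{2.5}$$

Write $(C_k)_{ij}=\gamma_{ij}^kP_{ij}$ with $0\le\gamma_{ij}^k\le1$.

By (2), there is $f_k>0$ with $C_kB_k^{-1}f_k\le q_kf_k$. The positive vector $u_k=B_k^{-1}f_k$ then satisfies $(P_k+C_k/q_k)u_k\le u_k$. Put

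$$\theta_k=\|D_k\|_\infty\,t(q_k)/S,\qquad z_k=q_k^{\theta_k}=\exp(-\|D_k\|_\infty/S),\qquad u=\prod_ku_k^{\theta_k}.$$

Concavity of $y\mapsto y^{\theta_k}$ gives $1-\gamma+\gamma/z_k\le(1-\gamma+\gamma/q_k)^{\theta_k}$ for $0\le\gamma\le1$. Hölder's inequality now yields

$$\sum_jP_{ij}(u)_j\prod_k\Bigl(1-\gamma^k_{ij}+\frac{\gamma^k_{ij}}{z_k}\Bigr)\le\prod_k\bigl((P_k+C_k/q_k)u_k\bigr)_i^{\theta_k}\le(u)_i. \tag{2.6}$$

For $J\subseteq\{1,\dots,K\}$, define

$$p(i,j,J)=P_{ij}\prod_{k\in J}\gamma_{ij}^k\prod_{k\notin J}(1-\gamma_{ij}^k),\qquad Q(i,j,J)=p(i,j,J)\,\frac{(u)_j}{(u)_i}\prod_{k\in J}z_k^{-1}.$$

By (2.6), $\sum_{j,J}Q(i,j,J)\le1$. Consider the Markov chain that moves from $i$ to $j$ with label $J$ with probability $Q(i,j,J)$, and stops with the remaining probability. Start it at $i$. Let $J_m$ be its $m$th label, and let $\sigma_k$ be the first $m$ with $k\in J_m$. Put

$$Y_k=\prod_{m\le\sigma_k}\ \prod_{l\in J_m}z_l$$

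if there is such an $m$, and $Y_k=0$ otherwise.

The sum of $p(i,j,J)$ over the sets $J$ containing $k$ is $(C_k)_{ij}$, and its sum over the other sets is $(P_k)_{ij}$. Expanding (2.5) over paths, along which the ratios of the components of $u$ telescope, we obtain

$$(H_ku)_i=(u)_i\,\mathbb E\,Y_k.$$

On a given path, list the indices that occur in some label as $k_1,k_2,\dots$, in nondecreasing order of $\sigma_k$. Put $y_0=0$ and $y_h=d_{ik_1}+\dots+d_{ik_h}\le1$. Since all $z_l\le1$ and $d_{il}\le\|D_l\|_\infty$,

$$Y_{k_h}\le z_{k_1}\cdots z_{k_h}\le\exp(-y_h/S).$$

Hence, on every path,

$$\sum_kd_{ik}Y_k\le\sum_h(y_h-y_{h-1})\exp(-y_h/S)\le\int_0^1\exp(-y/S)\,dy.$$

Taking expectations gives $\mathbf Hu\le S(1-\exp(-1/S))u$, and (1) completes the proof. □

The second class lies within both cases (a) and (b) of [14], except that the weights need not be scalars. The last part of the proof is a comparison argument of the kind used in [5].

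THEOREM 5. *Let $A$ be monotone and symmetric positive definite, and let the splittings be weak regular with $B_k$ symmetric. For arbitrary weights,*

$$\frac{\rho(\mathbf H)}{1-\rho(\mathbf H)}\le\sum_k\frac{\rho(H_k)}{1-\rho(H_k)}.$$

*Proof.* The splittings are two-sided, so

$$R_k\equiv C_kA^{-1}=\sum_{m\ge1}(C_kB_k^{-1})^m\ge0,\qquad\rho(R_k)=\frac{\rho(H_k)}{1-\rho(H_k)}.$$

The matrices $A^{-1/2}R_kA^{1/2}$ are symmetric. The triangle inequality for the spectral norm therefore gives $\rho(\sum_kR_k)\le\sum_k\rho(R_k)$.

Let $\lambda>\sum_k\rho(R_k)$. By (2), there is $f>0$ with $R_kf\le\lambda f$ for all $k$. For $u=A^{-1}f>0$ we have $B_ku=f+R_kf\le(1+\lambda)Au$. Multiplication by $B_k^{-1}\ge0$ gives $u\le(1+\lambda)(u-H_ku)$. Thus $H_ku\le\lambda u/(1+\lambda)$ for every $k$, and so $\rho(\mathbf H)\le\lambda/(1+\lambda)$. Let $\lambda$ decrease to $\sum_k\rho(R_k)$. □

**3. Examples of multi-splittings.** The first three examples show that the bounds are attained, or approached, by simple M-matrices. The fourth shows that $K$ need not be the number of processors.

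*Example 1. Cutting a cycle.* Let $P$ be the cyclic shift of order $n$, with $P_{i,i+1}=1$ and indices taken modulo $n$. Let $A=I-aP$, where $0<a<1$. Partition the indices into sets of sizes $N_1,\dots,N_K\ge1$, and let $D_k$ be the diagonal indicator matrix of the $k$th set. Take the M-splittings

$$B_k=I-a(I-D_k)P,\qquad C_k=aD_kP.$$

Since $\det(\lambda B_k-C_k)=\lambda^n-a^n\lambda^{n-N_k}$, we have $\rho(H_k)=a^{n/N_k}$. Since $D_kB_k=D_k$, we have $\mathbf H=aP$. Therefore

$$t(\rho(\mathbf H))=t(a)=\sum_k\frac{N_k}{n}\,t(a)=\sum_kt(\rho(H_k)).$$

So equality in (1.1) is attained by M-splittings for any prescribed positive values $t(\rho(H_k))$ with rational ratios, and is approached for all others.

Now take $n=K$ and $N_k=1$, so that $\rho(H_k)=q_1\equiv a^K$. Keep the splittings, but use the weights $I/K$. The $i$th component of $H_k\mathbf 1$ is $a^{1+((k-i)\bmod K)}$. Hence

$$\rho(\mathbf H)=\frac1K\sum_{r=1}^Kq_1^{r/K}\longrightarrow\frac{1-q_1}{\ln(1/q_1)}\qquad(K\to\infty,\ q_1\text{ fixed}). \tag{3.1}$$

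Here $S=t(q_1)$, so the first bound in Theorem 4 is the best possible function of $S$.

Finally, given $r_k\ge1$, let $P$ instead be the nilpotent upper shift of order $N+1$, where $N=\sum_k(r_k-1)$. Assign $r_k-1$ of its nonzero rows to set $k$, and its last row to any set. With the indicator weights, $H_k$ is strictly triangular of rank $r_k-1$, so $H_k^{r_k}=0$. But $\mathbf H^N=a^NP^N\ne0$. Thus the lower limit on $m$ in Theorem 3 cannot be reduced.

*Example 2. The two red-black orderings.* Scale the five-point Laplacian on a square to have unit diagonal, and order the unknowns by color:

$$A=I-J,\qquad J=\begin{bmatrix}0&F\\F^T&0\end{bmatrix}.$$

Let $D_1$ and $D_2$ be the indicator matrices of the colors, and take $C_k=D_kJ$. These are the Gauss–Seidel splittings for the two orders of the colors. They satisfy the classical relation $\rho(H_k)=\rho(F^TF)=\rho(J)^2$. As in Example 1, $\mathbf H=J$, and (1.1) is an equality.

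*Example 3. Symmetric splittings of a Stieltjes matrix.* Let $n=K\ge2$ and $\varepsilon,\mu>0$. Put $g_k=\mathbf 1-e_k$ and

$$A=(K+\varepsilon)I-\mathbf 1\mathbf 1^T,\qquad C_k=\mu e_ke_k^T+e_kg_k^T+g_ke_k^T,\qquad D_k=e_ke_k^T.$$

Each $B_k=A+C_k$ is a symmetric M-matrix whose $k$th row is $(\mu+K-1+\varepsilon)e_k^T$. Therefore

$$\mathbf H=\frac{(\mu-1)I+\mathbf 1\mathbf 1^T}{\mu+K-1+\varepsilon},\qquad\frac{\rho(\mathbf H)}{1-\rho(\mathbf H)}=\frac{\mu+K-1}{\varepsilon}.$$

As $\varepsilon\to0$, we have $\varepsilon A^{-1}\to\mathbf 1\mathbf 1^T/K$, and so $\varepsilon\rho(C_kA^{-1})\to(\mu+2K-2)/K$. The ratio of the two sides in Theorem 5 thus tends to $(\mu+K-1)/(\mu+2K-2)$, which is arbitrarily close to $1$ for large $\mu$. The factor $1$ in front of the sum in that theorem cannot be lowered for any $K$.

*Example 4. Families of blocks and local sweeps.* Let $A$ be a nonsingular M-matrix. Suppose that each processor solves for one block of unknowns with the others held fixed, and has zero weight outside its block. Suppose also that the blocks fall into $\chi$ families, each of which partitions the unknowns. Mesh rows and mesh columns, for instance, give $\chi=2$. The method is then a multi-splitting of the $\chi$ block Jacobi splittings. Theorems 1, 3 and 4 apply with $K=\chi$, however many blocks there are.

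More generally, in the setting of Theorem 1, let splitting $k$ be applied $\mu_k$ times before averaging, as in [4]. The matrix $H_k^{\mu_k}$ belongs to a weak regular splitting, because

$$(I-H_k^{\mu_k})A^{-1}=(I+H_k+\dots+H_k^{\mu_k-1})B_k^{-1}\ge0.$$

Its monotone radius is at most $q_k^{\mu_k}$. Hence $t(\rho(\mathbf H))\le\sum_kt_k/\mu_k$.

For unrestricted weights, Example 1 settles the worst case for regular splittings. For a prescribed set $W$, Theorem 2 settles it for the two-sided class. We have not determined the exact worst case for every $W$ within the smaller class of regular splittings.

**4. Numerical examples.** The entries below are evaluated from closed formulas; they are not observed iteration counts.

*Numerical example 1.* Take Example 1 with $n=K$ and $\rho(H_k)=0.9$, so that each splitting alone has $t=9.49$. Table 1 compares the indicator weights, which attain the bound of Theorem 1(b), with the equal weights of (3.1). For equal weights, Theorem 4 gives $\rho(\mathbf H)\le0.9492$ and $t\le19.2$ for all $K$.

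TABLE 1. *Cyclic multi-splittings with $\rho(H_k)=0.9$.*

| $K$ | $\rho(\mathbf H)$, indicator weights | $t$ | $\rho(\mathbf H)$, equal weights | $t$ |
|---|---|---|---|---|
| 2 | 0.9487 | 19.0 | 0.9243 | 12.7 |
| 4 | 0.9740 | 38.0 | 0.9367 | 15.3 |
| 8 | 0.9869 | 75.9 | 0.9429 | 17.0 |
| 16 | 0.9934 | 151.9 | 0.9460 | 18.0 |

*Numerical example 2.* Let $K=2$ and $q_1=q_2=1/4$, with scalar weights $\alpha$ and $1-\alpha$, where $\alpha\ge1/2$. Minimization over $\theta$ gives $\Phi=\sqrt{\alpha(1-\alpha)}$ for $\alpha\le4/5$, and $\Phi=1-3\alpha/4$ otherwise. By Theorem 2, the values in Table 2 are exact suprema over two-sided splittings of monotone matrices.

TABLE 2. *Worst case for two splittings of spectral radius at most $1/4$.*

| $\alpha$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 |
|---|---|---|---|---|---|---|
| $\sup\rho(\mathbf H)$ | 0.500 | 0.490 | 0.458 | 0.400 | 0.325 | 0.250 |
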